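# Sharp bounds on the insider's order in Kyle games with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an insider can buy in a Kyle game whose noise law $\zeta$ lives on $[-1,1]$. In every single-period equilibrium in which some purchase is profitable, her order is smaller than $U(\zeta)=\sup_{0<w\le2}w/\zeta((1-w,1])$. If $\zeta$ has a positive density or its support is a full equidistant grid, this is the exact supremum over value distributions and order sets. In particular, the bound $6+6/\zeta(\{1\})$ of Kühn and Lorenz improves to $2/\zeta(\{1\})$, and the constant $2$ is optimal. No bound holds for all noise laws, but over all such equilibria the worst-case probability of an order above $x$ is $x^{-x}e^{O(x)}$.

The bound also governs existence. For a normal value, unrestricted orders and a continuous, unimodal, log-integrable noise density, an equilibrium with finite expected prices exists if and only if the density vanishes at both endpoints.

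Finally, we consider $T$ rounds in which a fully informed insider can only buy, in lots of two shares, and the noise is $+1$ with probability $p$ and $-1$ otherwise. The largest order placed while profit remains to be made is at most $2/p$ if $p\ge1/2$. If $p<1/2$, its worst case is asymptotic to $2\log T/\log\frac{1-p}{1-2p}$.

## 1 Introduction

We ask how many shares the informed trader can buy in Kyle's (1985) model when noise trades are bounded. An insider, who knows the true value of an asset, and a noise trader submit orders at the same time. A market maker sees only their sum and quotes the conditional expectation of the value. Since the insider hides behind the noise, one expects her orders to be about as large as the noise trades.

The classical solutions agree with this expectation. In Kyle's single-period normal model the two orders have the same law. Monteiro and Tourky (2026), building on McLennan et al. (2017), prove that this equilibrium is unique. Bagnoli et al. (2001) obtain linear equilibria of the same kind when the noise is distributed as an affine function of the value. Carré et al. (2018) treat uniform value and noise with trading penalties, and restrict orders to the range of the noise. Rochet and Vila (1994) allow general distributions but let the insider observe the noise.

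The closest earlier work is Kühn and Lorenz (2025), cited below as KL. They prove existence for finite games, and for single-period games with bounded values, bounded orders and bounded, absolutely continuous noise. Their Theorem 3.3 concerns finite single-period games with a noise law $\zeta$ on $[-1,1]$ and a lattice condition on the orders. It bounds buy orders by $6+6/\zeta(\{1\})$, unless every purchase is executed at the highest value. To our knowledge this is the only general bound of its kind. It says nothing about atomless noise, and it leaves open whether equilibrium orders really diverge as the atom shrinks.

Our first result (Theorem 2.4) gives the optimal bound. Call an equilibrium non-degenerate if some purchase is profitable. In every such equilibrium the order is smaller than

$$U(\zeta):=\sup_{0<w\le 2}\frac{w}{\zeta((1-w,1])}\in[2,\infty].\tag{1.1}$$

If $\zeta$ has a positive density or its support is a full equidistant grid, every positive number below $U(\zeta)$ is an equilibrium order in some game. For uniform noise the supremum is $2$. For triangular noise it is infinite, so a single bounded noise law can support arbitrarily large orders.

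In Section 3, we show that large orders are nevertheless rare, uniformly over all games. In a non-degenerate equilibrium the order exceeds $2n$ with probability at most $1/((n-1)!\,(n-2)!)$. An example matches this up to a factor $e^{O(n)}$. The proof resamples the insider's type given the order flow, a device used by Monteiro and Tourky (2026), and applies a form of Schur's test to her profit per share.

In Section 4, the value is normal and the noise has a continuous, unimodal, log-integrable density $g$. If the value is truncated far out and $g$ is symmetric, the largest order approaches $U(\zeta)$ in *every* equilibrium (Theorem 4.3). Without truncation, an equilibrium with finite expected prices exists exactly when $g(-1)=g(1)=0$ (Theorem 4.2). Thus conditioning the noise in Kyle's model on any bounded symmetric interval destroys all such equilibria, and the boundedness of the value cannot be dropped from the existence theorems of KL. Mailath and Nöldeke (2008) also study unbounded private information through truncations, in a different model where breakdown means the absence of trade.

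In Section 5, we show that the bound of KL has no multi-period version that is independent of the horizon. For two-point noise and purchases in lots of two shares, we find the exact growth rate of the largest order (Theorem 5.1).

## 2 The largest order in single-period games

### 2.1 Kyle equilibrium

A game consists of a law $\nu$ on $\mathbb R$ with finite mean, a law $\zeta$ on $[-1,1]$, and a Borel set $E_X\subseteq\mathbb R$ of orders with $0\in E_X$. A strategy is a stochastic kernel $\xi$ from $\mathbb R$ to $E_X$. Let $(V,X)\sim\nu\otimes\xi$, let $Z\sim\zeta$ be independent of $(V,X)$, and put $Y:=X+Z$. We refer to the value $V$ as the insider's type.

A price function is a Borel map $S:\mathbb R\to\mathbb R$ for which the expected price

$$P(x):=\int S(x+z)\,\zeta(dz)$$

converges absolutely for every $x\in E_X$. This is automatic if $S$ is bounded or $\zeta$ has finite support. The insider's value function is the convex function

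$$\phi(v):=\sup_{x\in E_X}x\,(v-P(x))\in[0,\infty].$$

An order is *optimal for $v$* if it attains this supremum.

**Definition 2.1 (Kyle equilibrium).** A pair $(\xi,S)$ is an *equilibrium* if, almost surely, $X$ is optimal for $V$ and $S(Y)=\mathbb E[V\mid Y]$. The insider's *margin* is

$$\Pi:=V-P(X)=\mathbb E[V-S(Y)\mid V,X].$$

The equilibrium is *non-degenerate* if $\mathbb P(X>0,\ \Pi>0)>0$.

Since $0\in E_X$, we have $\Pi\ge0$ a.s. on $\{X>0\}$. We state all bounds for purchases. Those for sales follow by changing the signs of values, prices and orders.

**Remark 2.2.** For bounded values, prices and orders, our optimality condition is equivalent to maximising expected profit, as in KL. Indeed, $\phi$ is the supremum of countably many of the functions $v\mapsto x(v-P(x))$, so nearly optimal orders can be selected measurably.

In the finite games of KL, prices lie between the extreme values. There, an equilibrium is degenerate exactly when every possible purchase is executed at the highest value, because otherwise the highest type makes a profit by buying. Degenerate equilibria admit no bound (KL, Example 3.4).

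**Lemma 2.3.** *In an equilibrium, let $x_0>0$ be optimal for some $v_0>P(x_0)$. Then $\Pi>0$ a.s. on $\{X>x_0\}$.*

*Proof.* Adding the two optimality inequalities gives $(X-x_0)(V-v_0)\ge0$. On $\{X>x_0\}$ we thus have $V\ge v_0$ and $X\Pi\ge x_0(V-P(x_0))>0$. ∎

### 2.2 The optimal bound

**Theorem 2.4.**

(i) *In every non-degenerate equilibrium, $X<U(\zeta)$ a.s.*

(ii) *Suppose that $\zeta$ has a density that is positive a.e. on $[-1,1]$, or that its support is a grid $\{-1,-1+h,\dots,1\}$. For every $b\in(0,U(\zeta))$ there are a finitely supported $\nu$, a finite $E_X$ and a non-degenerate equilibrium with $\mathbb P(X=b)>0$.*

**Example 2.5.** (a) One always has $U(\zeta)\le2/\zeta(\{1\})$, with equality for $\zeta=p\delta_1+(1-p)\delta_{-1}$. For this law and even $b$, the proof of (ii) uses $E_X=\{0,2,\dots,b\}$, which satisfies the lattice condition of KL (their Assumption 3.1). So every positive even number below $2/p$ occurs within their class of games.

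(b) For the uniform law on a grid of $L$ points, $U(\zeta)=2L/(L-1)$. The bound of KL is $6+6L$.

(c) If $\zeta$ has a density $g$ that is continuous on $[-1,1]$, then $U(\zeta)<\infty$ if and only if $g(1)>0$. If moreover $g\ge g(1)$, then $U(\zeta)=1/g(1)$. For standard normal noise conditioned on $[-3,3]$, rescaling gives a supremum of about $225$.

**Corollary 2.6.** *If the support of $\nu$ is unbounded above and $E_X$ contains some $x_0>U(\zeta)$, there is no equilibrium.*

*Proof.* Suppose there is one, and choose $v_0$ with $\phi(v_0)<\infty$. If $x$ is optimal for $v>v_0$, then

$$x(v-v_0)\ge\phi(v)-\phi(v_0)\ge x_0(v-P(x_0))-\phi(v_0).$$

For large $v$ this gives $x>U(\zeta)$ and $\phi(v)>0$, contradicting Theorem 2.4(i). ∎

The finiteness of $P$ matters here. If the market maker may refuse orders by making their expected price infinite, the corollary says that he must refuse all orders above $U(\zeta)$.

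### 2.3 Proof of Theorem 2.4

*Ad (i).* Assume $U:=U(\zeta)<\infty$. We compare two averages of the insider's marginal cost. Optimality bounds $P$ from above by one of them, and rational pricing bounds it from below by the other.

*Step 1.* The function $C(t):=\sup_v(tv-\phi(v))$ is convex and lower semicontinuous, and $-\infty<C(0)\le0$. For $t>0$, let $q(t)$ be its left derivative, with $q(t)=\infty$ where $C(t)=\infty$.

Let $x>0$ be optimal for $v$. The definition of $\phi$ gives $C(x)\le xP(x)$, while $C(t)\ge xP(x)+(t-x)v$ for all $t$. Hence $C(x)=xP(x)$, and $v$ is a subgradient of $C$ at $x$. Since $C$ is finite and continuous on $[0,x]$,

$$q\le v\ \text{ on }(0,x],\qquad xP(x)=C(0)+\int_0^xq(t)\,dt\le\int_0^xq(t)\,dt.\tag{2.1}$$

*Step 2.* On $\{Y>1\}$ we have $0<Y-1\le X$, and so $q(Y-1)\le V$. On the event $\{Y>1,\ S(Y)\le q(Y-1)\}$, the variable $V-S(Y)$ is therefore nonnegative. Its integral over this event is zero by rational pricing. Consequently, a.s. on $\{Y>1\}$,

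$$S(Y)\ge q(Y-1),\quad\text{with equality only if }S(Y)=V.\tag{2.2}$$

*Step 3.* By Fubini's theorem, for $\nu\otimes\xi$-a.e. $(v,x)$ the order $x$ is optimal for $v$ and (2.2) holds for $\zeta$-a.e. $z$ with $x+z>1$. Fix such a pair with $x\ge U$, and put $W:=1-Z$. By (1.1), $\mathbb P(W<w)\ge w/x$ for $0<w\le x$. Thus $x-W$ is positive a.s. and stochastically dominates the uniform law on $(0,x)$. As $q$ is nondecreasing, (2.2) and (2.1) yield

$$P(x)\ge\mathbb E\,q(x-W)\ge\frac1x\int_0^xq(t)\,dt\ge P(x).$$

So equality holds in (2.2) for $\zeta$-a.e. $z$, and $P(x)=v$. This proves $\Pi=0$ a.s. on $\{X\ge U\}$.

By non-degeneracy, the hypothesis of Lemma 2.3 now holds with some $x_0<U$. Hence also $\Pi>0$ a.s. on $\{X\ge U\}$, and this event is null.

*Ad (ii).* We build a ladder of types, each far higher and far rarer than the one before. Choose $w\in(0,2]$ such that $p:=\zeta((1-w,1])$ satisfies $pb<w$. In the grid case we may round $w$ up to a multiple of $h$. In the density case we may take $w<2$. In both cases $0<p<1$.

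Let $n:=\lceil b/w\rceil$ and $x_k:=b-(n-k)w$ for $k=0,\dots,n$, so that $x_0\le0<x_1$. Put $E_X:=\{0,x_0,\dots,x_n\}$. Type $v_k:=M^k$ has probability proportional to $\varepsilon^k$ and orders $x_k$. With $g$ the density or mass function of $\zeta$, a rational price function is

$$S(y):=\frac{\sum_k\varepsilon^kv_k\,g(y-x_k)}{\sum_k\varepsilon^k g(y-x_k)},$$

with $S(y):=v_n$ where the denominator vanishes. Define

$$\sigma_k:=\frac{x_kP(x_k)-x_{k-1}P(x_{k-1})}{w},\qquad k=1,\dots,n.\tag{2.3}$$

Type $v$ gains $w(v-\sigma_k)$ by ordering $x_k$ instead of $x_{k-1}$. So each $x_k$ is best for $v_k$ among $x_0,\dots,x_n$, provided that

$$v_{k-1}<\sigma_k<v_k\qquad\text{for }k=1,\dots,n.\tag{2.4}$$

As $\varepsilon\downarrow0$, the price $S(x_k+z)$ tends to the lowest type that can generate $x_k+z$. For $\zeta$-a.e. $z$, this type is $v_k$ if $z>1-w$ or $k=0$. Otherwise it is at most $v_{k-1}$, because $g(z+w)>0$. The limits as $\varepsilon\downarrow0$ therefore satisfy, for $k\ge1$ and $M\to\infty$,

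$$P(x_k)=pM^k+O(M^{k-1}),\qquad\sigma_k=\frac{px_k}{w}M^k+O(M^{k-1}).$$

Here $0<px_k/w<1$. Taking first $M$ large and then $\varepsilon$ small, we obtain (2.4) and $P(x_k)<v_k$ for $k\ge1$. These types make a positive profit. Type $v_0$ makes a nonnegative profit, since $x_0\le0$ and $P(x_0)\ge v_0$. So no type prefers the order $0$, and the equilibrium is non-degenerate. ∎

## 3 Probability of large orders

Theorem 2.4 rules out an almost sure bound that depends only on the range of the noise. In this section we prove a bound in probability with this property and determine its order of decay.

**Theorem 3.1.**

(i) *Every non-degenerate equilibrium of every single-period game satisfies*

$$\mathbb P(X>2n)\le\frac1{(n-1)!\,(n-2)!}\qquad\text{for all integers }n\ge2.$$

(ii) *For every $n\ge1$, some finite game has a non-degenerate equilibrium with $\mathbb P(X=2n)\ge\frac12(4n)^{-2n}$.*

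*Hence the supremum of $\mathbb P(X>x)$ over all games and non-degenerate equilibria is $x^{-x}e^{O(x)}$ as $x\to\infty$.*

*Proof. Ad (i).* Let $(V',X')$ be conditionally independent of $(V,X)$ given $Y$, with the same conditional law, and put $\Pi':=V'-P(X')$. The two pairs are exchangeable, $|X-X'|\le2$, and $\Pi=\mathbb E[V-V'\mid V,X]$.

*Step 1.* Type $V$ could have ordered $X'$, so $X\Pi\ge X'(V-V'+\Pi')$. On $\{X>2\}$ we have $X'\ge X-2>0$ and $\Pi,\Pi'\ge0$, and therefore

$$V-V'+\Pi'\le\frac{X}{X-2}\,\Pi.\tag{3.1}$$

Taking conditional expectations gives

$$\mathbb E[\Pi'\mid V,X]\le\frac{2}{X-2}\,\Pi\qquad\text{on }\{X>2\}.\tag{3.2}$$

*Step 2.* We show that $\Pi>0$ a.s. on $\{X>4\}$. Let $B:=\{X>0,\Pi>0\}$, and define $B'$ likewise. By Lemma 2.3 it suffices to prove $\mathbb P(B\cap\{X\le4\})>0$.

Suppose that this fails. Then $X'>2$ a.s. on $B$. By (3.2) with the two pairs exchanged, $\Pi=0$ a.s. on $\{X'>2,\Pi'=0\}$. Hence $B\subseteq B'$ a.s., and exchangeability gives $B=B'$ a.s. It follows that

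$$\mathbb E[\Pi1_B]=\mathbb E[V1_B]-\mathbb E[V'1_{B'}]=0,$$

which contradicts non-degeneracy.

*Step 3.* Let $x\ge4$, $A:=\{X>x\}$, $A':=\{X'>x\}$ and $D:=\{X>x+2\}\subseteq A\cap A'$. Both margins are positive on $D$. The Cauchy–Schwarz inequality, exchangeability and (3.2) give

$$
\begin{aligned}
\mathbb P(D)^2&\le\mathbb E\Big[1_D\frac{\Pi'}{\Pi}\Big]\,\mathbb E\Big[1_{A'}\frac{\Pi}{\Pi'}\Big]
=\mathbb E\Big[1_D\frac{\Pi'}{\Pi}\Big]\,\mathbb E\Big[1_{A}\frac{\Pi'}{\Pi}\Big]\\
&\le\frac2x\,\mathbb P(D)\cdot\frac2{x-2}\,\mathbb P(A).
\end{aligned}
$$

For $x=2k$ this gives $\mathbb P(X>2k+2)\le\mathbb P(X>2k)/(k(k-1))$. Iterating over $k=2,\dots,n-1$ proves (i).

*Ad (ii).* Use the ladder from Section 2.3 with

$$\zeta=p\delta_1+(1-p)\delta_{-1},\qquad x_k=2k,\qquad M=4n,\qquad p=1/M,\qquad\varepsilon=p^2.$$

For $1\le k\le n$, the order flow $2k-1$ comes from $v_{k-1}$ or $v_k$. The posterior weight of $v_k$ is $\varepsilon(1-p)/(p+\varepsilon(1-p))<1/M$. Together with $S(2n+1)=M^n$, this shows that $M^{k-1}\le S(2k-1)<2M^{k-1}$ for $1\le k\le n+1$. Consequently,

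$$M^{k-1}<P(2k)=pS(2k+1)+(1-p)S(2k-1)<4M^{k-1},\qquad1\le k\le n.$$

In particular $P(2k)$ increases in $k\ge1$. The slopes (2.3) are $\sigma_k=kP(2k)-(k-1)P(2k-2)$, so

$$M^{k-1}<P(2k)\le\sigma_k\le kP(2k)<M^k.$$

This is (2.4), and all buyers have a positive margin. Finally, $\mathbb P(X=2n)\ge(1-\varepsilon)\varepsilon^n\ge\frac12(4n)^{-2n}$. The last assertion of the theorem follows from Stirling's formula. ∎

**Remark 3.2 (Integer values).** Over games with values in $\{0,1,\dots,R\}$, the supremum of non-degenerate equilibrium orders is $(2+o(1))\log R/\log\log R$. The lower bound comes from (ii), which uses integer values up to $(4n)^n$.

For the upper bound, note that $\Pi>0$ on $\{X>4\}$, so there $V-V'\ge1$ has positive conditional probability. Then (3.1) gives $\Pi\ge1/2$. Induction with (3.2) yields $\Pi\ge(n-1)!/2$ on $\{X>2n\}$, whereas $\Pi\le R$ a.s.

## 4 Game with a normal value

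The ladder relies on a specially chosen value distribution and order set. We now show that large orders are forced in every equilibrium when the value is a truncated normal variable and the orders fill an interval. The estimates are uniform in the truncation, which lets us settle existence without it.

**Assumption 4.1.** The law $\zeta$ has a density $g$ that is continuous and unimodal on $[-1,1]$, and $\int_{-1}^1\log g(z)\,dz>-\infty$.

This assumption is in force throughout the section. It implies $g>0$ on $(-1,1)$. We put $g:=0$ outside $[-1,1]$ and $\bar g:=\max g$. Uniform, triangular and symmetrically truncated normal densities are examples.

**Theorem 4.2.** *Let $\nu$ be the standard normal law and $E_X=\mathbb R$. An equilibrium exists if and only if $g(-1)=g(1)=0$.*

In the *$n$th truncated game*, the value has the standard normal law conditioned on $[-n,n]$, denoted by $\nu_n$. Orders and prices are restricted to $[-n,n]$.

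Theorem 4.4 of KL states that an equilibrium with prices in $[0,1]$ exists if $\nu$ lives on $[0,1]$, $\zeta$ is absolutely continuous on $[-1,1]$, and $E_X$ is a compact interval with integer endpoints and $0$ in its interior. After an affine change of values and prices, it gives an equilibrium of each truncated game.

**Theorem 4.3.** *For every $b$ with $0<b<1/g(1)\le\infty$ there is $u(b)<\infty$, depending only on $b$ and $g$, with the following property. For all $n\ge b+1$, every equilibrium of the $n$th truncated game satisfies $X\ge b$ a.s. on $\{V>u(b)\}$.*

*If $g(-1)\ge g(1)$, then $\operatorname{ess\,sup}X\to U(\zeta)=1/g(1)$ along every sequence of equilibria of the truncated games.*

### 4.1 Price bounds in the truncated games

Fix an equilibrium of the $n$th truncated game. The function $\phi$ is finite, and we write $\chi$ for its right derivative. Optimal orders are subgradients of $\phi$ and $\nu_n$ has no atoms, so $X=\chi(V)$ a.s. With $\lambda$ the Lebesgue measure, define

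$$f(y):=\mathbb E\,g(y-X),\qquad r(t):=\lambda(\{v\in[0,n]:\chi(v)<t\}).$$

Thus $f$ is the density of $Y$, and $\chi(v)\ge t$ for $r(t)<v\le n$.

**Lemma 4.4.** *We have $\Pi>0$ a.s. on $\{X>0\}$. If $y>-1$ and $f(y)=0$, then $X\le y-1$ a.s.*

*Proof.* If $x>0$ is optimal for $v$, then $\phi(v')\ge x(v'-v)>0$ for all $v'>v$. So at most one type buys with zero profit, which proves the first claim.

If $f(y)=0$, then $|X-y|\ge1$ a.s., and so $\{X\ge y+1\}=\{Y>y\}$ a.s. By rational pricing, the integral of $\Pi$ over this event is zero. For $y>-1$, the first claim shows that the event is null. ∎

In particular, either $X\le0$ a.s. or the equilibrium is non-degenerate. The bounds in Theorems 2.4(i) and 3.1(i) hold in both cases.

The next lemma says that a price cannot be much higher than the lowest nonnegative type that could explain the order flow. Put

$$\kappa(\delta):=\bar g/g(1-\delta),\qquad K(\delta):=2+\log\kappa(\delta),\qquad0<\delta<2.$$

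The function $K$ is integrable by Assumption 4.1.

**Lemma 4.5.** *For $\lambda$-a.e. $y$ such that $y>-1$ or $f(y)>0$,*

$$S(y)\le r(y-1+\delta)+K(\delta)\qquad\text{for all }\delta\in(0,2).$$

*Proof.* Put $a:=r(y-1+\delta)$ and $\kappa:=\kappa(\delta)\ge1$. The claim is trivial if $a=n$. By Lemma 4.4, this covers the case $y>-1$, $f(y)=0$.

For a.e. $y$ with $f(y)>0$, the price $S(y)$ is the mean of

$$\mu(dv):=g(y-\chi(v))\,\nu_n(dv)/f(y).$$

Let $a<v\le v'\le n$. Then $y-\chi(v')\le y-\chi(v)\le1-\delta$, and unimodality gives

$$g(y-\chi(v))\ge\min\{g(y-\chi(v')),\,g(1-\delta)\}\ge g(y-\chi(v'))/\kappa.$$

For $s>0$ put $I:=(a,a+s]$ and $J:=(a+s,\infty)$. Integrating over $(v,v')\in I\times J$ yields $\mu(J)\nu_n(I)\le\kappa\mu(I)\nu_n(J)$. After adding $\mu(J)\nu_n(J)$, we obtain

$$\mu(J)\,\nu_n(I\cup J)\le\kappa\,\nu_n(J)\le\kappa e^{-s^2/2}\,\nu_n(I\cup J).$$

The last step uses $e^{-(v+s)^2/2}\le e^{-s^2/2}e^{-v^2/2}$ for $v\ge0$. Hence $\mu(J)\le\kappa e^{1/2-s}$, and

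$$S(y)\le a+\int_0^\infty\min\{1,\kappa e^{1/2-s}\}\,ds=a+\log\kappa+\tfrac32.\qquad∎$$

*Proof of Theorem 4.3. Step 1.* By Jensen's inequality, $\mathbb E[Y(V-S(Y))]=0$ and $\mathbb E[ZV]=0$,

$$\phi(0)\le\mathbb E\,\phi(V)=\mathbb E[X(V-S(Y))]=\mathbb E[ZS(Y)]\le\mathbb E|V|\le1.$$

Let $F(x):=\int_{-\infty}^xr(t)\,dt$, a nonnegative and nondecreasing function. For $x\in E_X$,

$$F(x)=\int_0^n(x-\chi(v))^+dv=xr(x)-\phi(r(x))+\phi(0)\le xP(x)+1.\tag{4.1}$$

In particular, $F\le1$ on $(-\infty,0]$.

*Step 2.* Choose $b'\in(b,b+1)$ with $b'g(1)<1$. Then choose $\varepsilon\in(0,1)$ such that

$$\theta:=\frac{b'\gamma}{1-\varepsilon}<1,\qquad\text{where }\gamma:=\max_{[1-\varepsilon,1]}g.$$

Put $\eta:=\varepsilon(1-\varepsilon)$ and $K_1:=\bar g\int_0^2K(\varepsilon w)\,dw<\infty$. For $x\in[0,b']$, apply Lemma 4.5 with $y=x+1-w$ and $\delta=\varepsilon w$. Splitting the resulting integral at $w=\varepsilon$ gives

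$$P(x)\le K_1+\int_0^2r(x-(1-\varepsilon)w)\,g(1-w)\,dw\le K_1+\frac{\gamma F(x)+\bar gF(x-\eta)}{1-\varepsilon}.$$

Together with (4.1), this yields

$$(1-\theta)F(x)\le1+b'K_1+\frac{b'\bar g}{1-\varepsilon}F(x-\eta),\qquad0\le x\le b'.$$

After $\lceil b'/\eta\rceil$ iterations we have $F(b')\le K_2$, where $K_2$ depends only on $b$ and $g$. Therefore

$$r(b)\le K_2/(b'-b)=:u(b),\tag{4.2}$$

which proves the first assertion. If $g(-1)\ge g(1)$, unimodality gives $g\ge g(1)$ on $[-1,1]$, so $U(\zeta)=1/g(1)$. The second assertion then follows from the first and Theorem 2.4(i). ∎

### 4.2 Passage to the limit

As in Section 4 of KL, convolution with the noise density turns a weak form of convergence of the prices into convergence of the expected prices. Here the required compactness comes from Theorems 3.1 and 4.3.

*Proof of Theorem 4.2.* If $g(1)>0$ or $g(-1)>0$, there is no equilibrium by Corollary 2.6 or its version for sales. Assume $g(\pm1)=0$, so that $g$ is continuous on $\mathbb R$. Choose an equilibrium of each truncated game, and mark its quantities by the index $n$.

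*Step 1 (Strategies).* Fix $v$ and let $n>|v|+1$. Then $X_n\ge\chi_n(v)$ with probability at least $\nu([v,v+1])>0$. By Theorem 3.1, $\chi_n(v)$ is bounded above uniformly in $n$. The version for sales gives a lower bound. By Helly's theorem, along a subsequence, $\chi_n$ converges pointwise to a nondecreasing $\chi:\mathbb R\to\mathbb R$.

*Step 2 (Prices).* Fix $m\in\mathbb N$. By Theorem 4.3 and its version for sales, both $X_n>m$ and $X_n<-m$ have positive probability for large $n$. Lemma 4.4 and its version for sales then give $f_n>0$ on $[-m,m]$.

By Lemma 4.5 with $\delta=1$ and (4.2), we have $S_n\le u(m)+K(1)$ a.e. on $[-m,m]$. A lower bound follows in the same way. Along a diagonal subsequence, $S_n$ therefore converges weakly in every $L^2([-m,m])$ to a locally bounded Borel function $S$.

*Step 3 (Optimality).* If $x_n\to x$, then $g(\cdot-x_n)\to g(\cdot-x)$ in $L^2$, with supports in a common compact set. Hence $P_n(x_n)\to P(x)$. For a.e. $v$ and every $x\in\mathbb R$, the inequality

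$$\chi_n(v)\big(v-P_n(\chi_n(v))\big)\ge x(v-P_n(x))$$

holds for all large $n$. Letting $n\to\infty$ shows that $\chi(v)$ is optimal for $v$.

*Step 4 (Rational pricing).* We have $S_nf_n=h_n$ a.e., where $h_n(y):=\int v\,g(y-\chi_n(v))\,\nu_n(dv)$. Define $f$ and $h$ in the same way from $\chi$ and $\nu$. By dominated convergence, $f_n\to f$ and $h_n\to h$ pointwise and boundedly, and hence in every $L^2([-m,m])$. Thus $Sf=h$ a.e., which is rational pricing for $X=\chi(V)$. ∎

## 5 Multi-period games

We turn to the finite games of KL, Section 2, with $T$ rounds. The value takes finitely many values and is known to the insider from the start. The noise trades are independent, and

$$\zeta=p\delta_1+(1-p)\delta_{-1},\quad0<p<1,\qquad E_X=\{0,2,\dots,2m\}.$$

In each round the insider chooses an order, possibly at random, knowing all past orders. The price $S_t$ is a function of $(Y_1,\dots,Y_t)$ and lies between the extreme values. In an equilibrium she maximises $\mathbb E\sum_t(V-S_t)X_t$, and $S_t=\mathbb E[V\mid Y_1,\dots,Y_t]$ a.s.

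Once the highest type is revealed, she may be indifferent between all orders. We therefore need a counterpart of non-degeneracy. An order is *gainful* if, with positive probability, it is placed at a node where the expected remaining profit, including the current round, is positive. Let $B_T(p)$ be the supremum of gainful orders over all value distributions, all $m$ and all equilibria.

**Theorem 5.1.** *If $p\ge1/2$, then $B_T(p)\le2/p$ for all $T$. If $p<1/2$, then*

$$\lim_{T\to\infty}\frac{B_T(p)}{\log T}=\frac2{\log\rho},\qquad\text{where }\rho:=\frac{1-p}{1-2p}.$$

The upper bounds use the absence of sales, and we make no claim about them for other order sets.

In the proof we count orders in *lots* of two shares and call $(Y_t-1)/2$ the *signal*. An order of $k$ lots produces the signal $k$ with probability $p$, and $k-1$ otherwise.

### 5.1 Proof of the upper bounds

Fix an equilibrium whose largest gainful order is $n\ge2$ lots; for $n\le1$ there is nothing to prove. The insider's remaining problem depends only on her type and the past signals. Conditioning on a signal history of positive probability thus gives an equilibrium of a shorter game, with her private past acting as a randomisation device.

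We may therefore assume that $n$ is placed gainfully in the first round. Let $\phi(v)\ge0$ be the optimal expected profit of type $v$.

*Step 1.* Call an order *used* if it is placed with positive probability in the first round. Let $v_k$ be the lowest type that uses $k$. Let $J=\{k_-,\dots,k_+\}$ be the maximal set of consecutive used orders that contains $n$. We claim that

$$k_-=0,\qquad v_k<v_j\quad\text{whenever }0\le k\le n\text{ and }k<j\le k_+.\tag{5.1}$$

Let $\max\{0,k_--1\}\le k\le n$, and let $u$ be the lowest type that uses an order in $J_k:=\{j\in J:j\ge k\}$. Suppose that $u$ uses some $j\in J$ with $j>k$.

The signals $j$ and $j-1$ arise only from orders in $J_k$. So every price that $u$ then meets is at least $u$. Since she cannot sell, $\phi(u)=0$. Since $j\ge1$, both possible first-round prices must equal $u$. Hence no other type uses $j-1$, $j$ or $j+1$.

Repeating the argument for the neighbouring orders above $k$ shows that only $u$ uses orders in $J_k$. This contradicts the gainfulness of $n\in J_k$. Thus $u$ uses no order of $J$ above $k$. That is impossible for $k=k_--1$, and (5.1) follows.

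In particular, after a first signal $k\in\{0,\dots,n\}$, all prices that occur with positive probability are at least $v_k$.

*Step 2.* For $1\le k\le n$, condition on type $v_k$ ordering $k$ and producing the signal $k-1$. Let her follow the equilibrium strategy, but stop at the first later node where her expected remaining profit is zero. Stopping does not change her expected profit.

Write $G_k$ for her conditional expected total profit and $Q_k$ for her conditional expected total number of lots. Let $d_k$ be her profit per lot in the first round, and put $\Delta_k:=2(v_k-v_{k-1})>0$. By Step 1 and the maximality of $n$,

$$k\le Q_k\le nT,\qquad d_k\le\Delta_k,\qquad kd_k\le G_k\le Q_k\Delta_k.$$

She earns no positive profit after the signal $k$, so $0\le\phi(v_k)\le(1-p)G_k$.

For $k\ge2$, type $v_k$ can order $k-1$ instead. After the signal $k-1$ she continues as above. After the signal $k-2$ she copies the continuation of $v_{k-1}$. This deviation shows that

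$$(1-p)G_k\ge p(G_k-d_k)+(1-p)(G_{k-1}+Q_{k-1}\Delta_k).$$

As $G_{k-1}\ge0$, we get

$$(1-2p)G_k+pd_k\ge(1-p)Q_{k-1}\Delta_k.\tag{5.2}$$

*Step 3.* If $p\ge1/2$, then (5.2) forces $d_k>0$ and $(1-2p)k+p\ge(1-p)(k-1)$. This means $pk\le1$, so $n\le1/p$.

If $p<1/2$, then (5.2) gives $(1-2p)Q_k+p\ge(1-p)Q_{k-1}$, that is, $Q_k-1\ge\rho(Q_{k-1}-1)$. Since $Q_2\ge2$, we obtain $\rho^{n-2}\le nT$. Hence $n\le(1+o(1))\log T/\log\rho$. ∎

### 5.2 Proof of the lower bound

Let $p<1/2$. We reward a high first signal with many later rounds of cheap purchases. Define $\ell_{-1}:=0$ and $\ell_k:=\lceil\rho(\ell_{k-1}+k+1)\rceil$ for $k\ge0$. Then $\ell_n=O(\rho^n)$, and

$$(1-p)(k+\ell_{k-1})>i+p\ell_i+(1-p)\ell_{i-1}\qquad\text{for }0\le i<k.\tag{5.3}$$

Indeed, it suffices to check $i=k-1$, where (5.3) follows from $(1-2p)\ell_{k-1}\ge(1-p)(\ell_{k-2}+k)$.

For $n\ge1$ and $T>\ell_n$ we construct an equilibrium with $m=n$ and a gainful order of $n$ lots. This gives $B_T(p)\ge2\log T/\log\rho-O(1)$.

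*Step 1 (Types).* The *regular* types are the pairs $(k,j)$ with $0\le k\le n$ and $0\le j\le\ell_k$, ranked lexicographically. One further *top* type ranks above them. The type of rank $a$ has value $M^a$ and probability proportional to $\varepsilon^a$.

Call a signal $1$ after the first round a *hit*. Type $(k,j)$ orders $k$ lots in the first round and continues as follows.

- After the signal $k-1$, she buys one lot in each of the next $\ell_{k-1}$ rounds.
- After the signal $k$, she buys one lot in each of the next $\ell_k$ rounds, but stops as soon as the number of hits is $j$.

All her other orders are zero.

A signal history is *regular* if some regular type generates it with positive probability. Its *label* is the lowest such type. Every other history is labelled by the top type.

A regular history with first signal $k\ge0$ and $j$ hits has label $(k,j)$. No lower type can generate it. Conversely, its hits occur within $\ell_k$ rounds after the first. Its signals from the second round up to the last hit lie in $\{0,1\}$, and the remaining ones lie in $\{-1,0\}$. So type $(k,j)$ does generate it.

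*Step 2 (Prices).* Given a mixed strategy of the top type, price regular histories by Bayes' rule and all others at the top value. These prices are rational and depend continuously on her strategy. By Kakutani's theorem, she has a mixed strategy that is optimal against the prices it induces. By Kuhn's theorem it may be taken to be a behaviour strategy.

As $\varepsilon\downarrow0$, the price of each history tends to the value of its label, uniformly in the top type's strategy. There are finitely many pure strategies. It therefore remains to show that, for large $M$ and at these limit prices, a regular type loses strictly from every pure strategy that departs from the prescribed one with positive probability.

*Step 3 (Optimality).* Fix a type $(k,j)$ of rank $a$. A strategy is *safe* if a.s. none of its purchases is executed at a history with a higher label. A lot is *hidden* if it is executed at a history with a lower label.

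As $M\to\infty$, the expected profit divided by $2M^a$ tends to $-\infty$ for an unsafe strategy. For a safe strategy it tends to the expected number of hidden lots. The prescribed strategy is safe by the definition of labels. We show that it is the only safe strategy that maximises this number.

A first order above $k$ is unsafe. After a first signal $s$, a safe strategy buys at most one lot per round, and only in the next $\ell_s$ rounds. Any other purchase is executed at an irregular history with probability at least $p$.

A first order $i<k$ therefore yields at most the right-hand side of (5.3), while the prescribed strategy yields at least the left-hand side. So the first order must be $k$. After the signal $k-1$, the prescribed continuation is the only safe one with $\ell_{k-1}$ further hidden lots.

Consider finally the signal $k$. Once there are $j$ hits, every purchase is unsafe, which settles the case $j=0$.

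For $j\ge1$, attach an independent sequence of noise trades to the successive purchases after the first round. Let $\tau$ be the index in this sequence that produces the $j$th hit. That purchase is not hidden. So a safe strategy obtains at most $\min\{\ell_k,\tau-1\}$ further hidden lots, and the prescribed one obtains exactly this number. A strategy that skips a prescribed purchase obtains fewer if $\tau>\ell_k$. This event has positive conditional probability when the purchase is skipped.

Taking first $M$ large and then $\varepsilon$ small, we obtain an equilibrium. In it, type $(n,0)$ orders $n$ lots in the first round and has a positive expected profit. This completes the proof of Theorem 5.1. ∎
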